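# C-HiLasso with Missing Data: How Many Entries Are Needed to Reject Arbitrary Inactive Groups?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collaborative hierarchical Lasso (C-HiLasso) codes a set of signals with a few shared groups of atoms, each used sparsely. We determine, up to logarithmic factors, how much data it needs when entries are missing at random and an adversary chooses the inactive groups. We consider noiseless signals in $\mathbb R^m$ with random, bounded, symmetric sparse codes whose rows have comparable energy. There are $k$ active groups of $g$ atoms, with about $s$ atoms per group in each signal. The $kg\ge m$ active atoms are incoherent, have small entries and have nearly minimal operator norm. The inactive atoms need only have entries at most $\nu$ and satisfy an explicit cross-coherence bound, which tends to one as the row energies equalize. Then about $ks+\nu\sqrt{m\,ks}$ observed entries per signal, and $m\,kg$ in total, suffice for exact recovery. No choice of regularization parameters improves the first count, or the second if $ks$ exceeds a power of the logarithm. For singleton groups, it follows that norm minimization completes a matrix that is sparse in an unknown dictionary of this kind from a number of entries nearly equal to its number of parameters. We do not claim that this norm can be computed efficiently.

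## I. Introduction and Motivation

Sprechmann, Ramírez, Sapiro and Eldar [1] introduced C-HiLasso for signals that come from the same few sources but use different atoms of each source. In one of their experiments it identifies and separates two superimposed digits with 60% of the pixels missing. Their guarantees cover a much narrower situation. There is one fully observed signal, the atoms of the active groups are linearly independent, and the coherence conditions force the correlation between atoms of different groups below $1/((k-1)s)$. They leave open the collaborative problem with missing data. They also observe that this problem contains matrix completion when the dictionary is learned.

In this work we ask how far such guarantees can be pushed. We allow any number of inactive groups, chosen after the data are seen. Their atoms may lie in the span of the active atoms and be strongly correlated with them. Under the random model of Section II, and for active dictionaries such as overcomplete random sign matrices, C-HiLasso rejects all these groups and recovers the codes exactly. Up to logarithmic factors, it needs

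$$ks+\nu\sqrt{m\,ks}\quad\text{observed entries per signal,}\qquad m\,kg\quad\text{in total,}\tag{1}$$

where $\nu$ bounds the entries of the inactive atoms. The first count is linear in the sparsity $ks$ when those atoms are spread out. It rises to $\sqrt{m\,ks}$ when they may be concentrated.

Next, we construct inactive groups showing that neither count can be lowered by tuning the regularization parameters. The second lower bound loses logarithmic factors and requires $ks$ to be at least polylogarithmic. In that range of $ks$, and when a signal has far fewer observed entries than there are active atoms, the same constructions defeat both the Lasso and the collaborative Group Lasso (C-GLasso). Both terms of the penalty are therefore needed.

Section II gives the model and reviews related work. Section III proves the recovery guarantee and its consequence for matrix completion. Section IV proves the lower bounds, and Section V lists what remains open.

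## II. Collaborative Hierarchical Coding with Missing Data

### A. Background: C-HiLasso

For a matrix $V$, we write $v_j$ for its columns, $v^i$ for its rows and $V_S$ for the columns indexed by $S$. Its spectral norm is $\|V\|$, its largest absolute entry is $\|V\|_{\max}$, and the sum of its absolute entries is $\|V\|_1$. Its largest Euclidean row and column norms are $\|V\|_{\rm row}$ and $\|V\|_{\rm col}$. Unmarked vector norms are Euclidean, and $C$ denotes absolute constants.

The dictionary $[D_0\ D_1]$ has unit-norm columns in $\mathbb R^m$, partitioned into groups of size $g$. The matrix $D_0=[d_1,\dots,d_N]$ holds the $k$ active groups, so $N=kg$. The data are $X=D_0A$ with $A\in\mathbb R^{N\times n}$. Without knowing which groups are active, noiseless C-HiLasso solves

$$\min_{A'}\ \lambda_1\|A'\|_1+\lambda_2\sum_G\|A'^{\,G}\|_F\quad\text{s.t. }[D_0\ D_1]A'=X\text{ on the observed entries},\tag{2}$$

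where $A'^{\,G}$ consists of the rows in group $G$. The Lasso is the case $\lambda_2=0$, and C-GLasso is the case $\lambda_1=0$. We say that (2) *recovers* $A$ if its unique minimizer is $A$ padded with zeros.

### B. The Signal Model

Let $\theta=s/g\in(0,1]$, let $\sigma=ks=N\theta\ge1$, and let $M\ge1$. The rows of $A$ are independent. Each is obtained from a fixed vector by a uniformly random permutation and independent uniform signs, and satisfies

$$\|a^i\|_0\le2n\theta,\qquad\|a^i\|_\infty\le M,\qquad n\theta/2\le\|a^i\|^2\le2n\theta.\tag{3}$$

Each entry of $X$ is observed independently with probability $\pi$, independently of $A$.

When $n\theta\gg\log N$, the usual i.i.d. models reduce to this one with high probability, by conditioning on the sorted magnitudes of each row. One can take $M=1$ for Bernoulli–Rademacher codes and $M=C\sqrt{\log(nN)}$ for Bernoulli–Gaussian codes.

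### C. Relationship to Recent Literature

The average-case theory of joint sparse recovery [2], [3] controls the inactive atoms through the pseudo-inverse of a linearly independent active set. Our active set may be highly overcomplete. Cai, Zhang and Zhou [4] obtain the sample complexity of the single-signal sparse group Lasso for sub-Gaussian designs, where the inactive atoms are random. Oymak et al. [5] show that, for generic measurements, a combination of norms does essentially no better than its best component. Against adversarial groups, we find that the sum can succeed where both components fail.

Optimizing over all possible atoms leads to the decomposition norms of Bach, Mairal and Ponce [6], who proposed mixing the $\ell_1$ and $\ell_2$ norms of the coefficient rows; see also [7]. For complete data, local correctness of overcomplete $\ell_1$ dictionary learning is proved in [8], and global identifiability for a volume-based criterion in [9]. For incomplete data, [10] gives an efficient algorithm for spread-out atoms, initialized with additional fully observed samples. High-rank matrix completion [11] requires many columns in each subspace, whereas here every column may lie in a different one. We know of no earlier exact recovery result for incomplete data at the counts (1).

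Several ingredients of our proof are borrowed. The stationarity condition (ii) below appears in [8]. We enforce it by a version of Gross's golfing scheme [12], tracking row and column norms as in [13]. Our uniform bound over inactive atoms uses the Gaussian smoothing argument of [14]. Bounds on spikiness are familiar from low-rank completion [15].

## III. Theoretical Guarantees

### A. Coherence Measures and Main Result

We use the coherence of the active atoms, the cross coherence between active and inactive atoms, and the energy imbalance inside the active groups:

$$\mu_0=\max_{i\ne l}|d_i^Td_l|,\qquad\chi=\|D_0^TD_1\|_{\max},\qquad\omega=\max_{G\text{ active}}\ \max_{i\in G}\frac{g\|a^i\|^2}{\|A^G\|_F^2}-1.$$

By (3), $0\le\omega\le3$. If $g=1$, then $\omega=0$. For Bernoulli–Rademacher codes, $\omega=O(\sqrt{\log N/(n\theta)})$ with high probability. We put $L=\log(3mn)$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. In the model of Section II-B, let $0<\nu\le1$, $0<t\le1/(15M)$ and $\varepsilon=(t/L)^{C_0}$. Suppose that*

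$$\mu_0\le\varepsilon^2,\qquad\max\{\sqrt\theta\,\|D_0\|,\ \|D_0\|_{\max}\}\le\varepsilon\min\{\sqrt\pi,\ \pi/\nu\},\qquad n\pi\ge N/\varepsilon^2.\tag{4}$$

*Take $\lambda_2/\lambda_1=t\sqrt{ns}$. With probability at least $1-(mn)^{-10}$, program (2) recovers $A$ simultaneously for all $D_1$ such that*

$$\|D_1\|_{\max}\le\nu,\qquad(1+2\omega)\chi^2<1.\tag{5}$$

To interpret the theorem, let $N\ge m\ge CL\varepsilon^{-4}$, and let $D_0$ have independent uniform entries $\pm m^{-1/2}$. With high probability $\mu_0\le C\sqrt{\log N/m}$ and $\|D_0\|^2\le CN/m$. Then (4) holds as soon as

$$\pi m\ge C\varepsilon^{-2}\big(ks+\nu\sqrt{m\,ks}\big),\qquad\pi mn\ge\varepsilon^{-2}m\,kg.\tag{6}$$

These are the counts (1), provided $1/t$ is at most polylogarithmic. The number of inactive groups plays no role. The scaling $\lambda_2\propto\sqrt n$ is the one used heuristically in [1].

### B. Recovery Proof

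We write $D=D_0$, $\lambda_1=1$ and $\tau=\lambda_2$, so that $\tau^2/g=t^2n\theta$. If $\nu<\sqrt\pi$, raising it to $\sqrt\pi$ leaves (4) unchanged. We may therefore assume that

$$\rho:=\pi/\nu\le\sqrt\pi\le\nu.$$

The right side of the middle condition in (4) is then $\varepsilon\rho$.

Call $u\in\mathbb R^m$ *flat* if $\|u\|\le1$ and $\|u\|_\infty\le2\nu$. Let $\mathcal U$ be the set of flat vectors with $\|D^Tu\|_\infty\le1/\sqrt2$. For $i$ in an active group $G$, put

$$b_{ij}=\tau a_{ij}/\|A^G\|_F,\qquad z_{ij}=\operatorname{sgn}(a_{ij})+b_{ij}.$$

Then $|b_{ij}|\le\sqrt2\,tM<0.1$ and $\|b^i\|^2\le(1+\omega)t^2n\theta$. Let $J_i$ and $S_j$ be the supports of row $i$ and column $j$ of $A$.

#### 1) A certificate that works for all inactive groups

**Lemma 1.** *Suppose that the observed rows of each $D_{S_j}$ form a matrix of full column rank. Suppose that $Y\in\mathbb R^{m\times n}$ vanishes at the unobserved entries and satisfies:*

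- *(i) $d_i^Ty_j=z_{ij}$ for $j\in J_i$, and $|d_i^Ty_j|\le0.1$ for $j\notin J_i$;*
- *(ii) $\sum_ja_{ij}y_j$ is a multiple of $d_i$, for every $i$;*
- *(iii) $\sum_{j\in J_i}(w^Ty_j)^2\le\frac14t^2n\theta\|w\|^2$ for every $i$ and every $w\perp d_i$;*
- *(iv) $\sum_j(|w^Ty_j|-0.9)_+^2\le\frac14t^2n\theta\|w\|^2$ for every $w\in\mathcal U$.*

*Then (2) recovers $A$ for every $D_1$ satisfying (5).*

*Proof.* Let $u$ be an inactive atom, and put $c=\|D^Tu\|_\infty\le\chi$. We claim that

$$f(u):=\sum_j(|u^Ty_j|-1)_+^2<\tau^2/g.$$

If $c\le1/\sqrt2$, this follows from (iv). Otherwise, after a change of sign, $u=cd_i+w$ with $w\perp d_i$. Here $\|w\|^2=1-c^2<1/2$ and $\|w\|_\infty\le2\nu$, so $w\in\mathcal U$.

By (i), a term of $f(u)$ is at most $(|w^Ty_j|-0.9)_+^2$ if $j\notin J_i$, and at most $(cb_{ij}+w^Ty_j)^2$ if $j\in J_i$. The cross terms sum to zero by (ii). Hence (iii), (iv) and (5) give

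$$f(u)\le t^2n\theta\Big[(1+\omega)c^2+\frac{1-c^2}2\Big]<t^2n\theta,$$

which proves the claim.

Now write $[D\ D_1]^TY=U+V$, where $U$ is obtained by clipping the entries to $[-1,1]$. For inactive groups, the claim gives $\|V^G\|_F<\tau$. For active groups, $V^G=\tau A^G/\|A^G\|_F$. The cost of any feasible $A'$ is therefore at least $\langle U+V,A'\rangle=\langle Y,X\rangle$, and the true code attains this value.

Equality forces $A'$ to vanish on the inactive groups. By (i), it also forces $A'$ to vanish outside the support of $A$ in the active groups. The rank assumption then determines $A'$. ∎

#### 2) Probabilistic tools

We write $x\lesssim y$ for $x\le(L/t)^Cy$, where $C$ does not depend on $C_0$. This absorbs constants and fixed powers of $L$ and $M$. An event is *likely* if it fails with probability at most $(mn)^{-K}$, where $K$ may be any prescribed absolute constant at the expense of $C$. We choose $C_0$ last.

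By (4), the numbers $N,1/\theta,1/\pi,1/\rho,1/\varepsilon$ are at most $n$, and

$$\theta\le\varepsilon^2,\qquad1\le\sigma/\pi\le\varepsilon^2n\theta.\tag{7}$$

The random vectors defined in the next step are bounded by a fixed power of $mn$. Restricting them to likely events thus changes their moments by an arbitrarily small power of $1/(mn)$. We omit these terms.

We use two published inequalities.

*Matrix Freedman inequality* [16]. Let $X_j$ be $p_1\times p_2$ martingale differences with $\|X_j\|\le\alpha$. If both $\|\sum\mathbb E_{j-1}X_jX_j^T\|$ and $\|\sum\mathbb E_{j-1}X_j^TX_j\|$ are at most $\beta^2$, then

$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge x\Big)\le(p_1+p_2)\exp\Big(-\frac{x^2}{2\beta^2+2\alpha x/3}\Big).$$

In our dimensions, the sum is likely $\lesssim\alpha+\beta$. Consequently, if adapted positive semidefinite matrices have norm at most $\alpha$, and the sum of their conditional means has norm at most $\gamma$, their sum likely has norm $\lesssim\alpha+\gamma$.

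*Random principal submatrices* [17]. Let $H$ be a symmetric $N\times N$ matrix with zero diagonal. Let $S$ contain each index independently with probability $\delta$. For $r\ge\max\{2,2\log N\}$,

$$(\mathbb E\|H_{S,S}\|^r)^{1/r}\le C\big(r\|H\|_{\max}+\sqrt{\delta r}\,\|H\|_{\rm col}+\delta\|H\|\big).\tag{8}$$

Having fixed the $z_{ij}$, we rescale each row of $A$ to squared norm $n\theta$. This does not affect (i)–(iv). The row norms are deterministic, so $z_{ij}$ is a deterministic odd function of $a_{ij}$, depending on $i$.

Call a random $a\in\mathbb R^N$ *regular* if its entries are independent and symmetric, with

$$|a_i|\le2M,\qquad\mathbb P(a_i\ne0)\le8\theta,\qquad|\mathbb Ea_i^2-\theta|\le\theta/10.$$

We shall reveal the columns of $A$ and their observation patterns in a fixed order, always leaving at least $n/4$ columns unrevealed. Given the past, each entry of the next column is drawn independently from the remaining magnitudes of its row, with a fresh sign. The first two bounds follow from (3). The third likely holds at every step, by (7) and the Chernoff bound for sampling without replacement [18]. We stop the process if a conditional law is not regular.

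#### 3) Estimates for one signal

Let $a$ be regular, with support $S$ and associated vector $z$. Let $\Pi$ be diagonal, with $1/\pi$ at the observed coordinates and zero elsewhere, so that $\mathbb E\Pi=I$. Define

$$\Gamma=D_S^T\Pi D_S,\qquad Q=\Pi-\Pi D_S\Gamma^{-1}D_S^T\Pi,\qquad y^0=\Pi D_S\Gamma^{-1}z_S,\qquad y^W=QWa,$$

where $W\in\mathbb R^{m\times N}$. If $\|\Gamma-I\|>1/2$, we replace $\Gamma^{-1}$ by zero. Otherwise $D_S^Ty^0=z_S$ and $D_S^Ty^W=0$. Both vectors vanish at the unobserved coordinates.

For vectors and matrices with $m$ rows, put $\|V\|_\diamond=\max\{\|V\|,\|V\|_{\rm row}/\rho\}$. For a matrix, this is the maximum of $\|Vv\|_\diamond$ over unit vectors $v$. We measure $W$ by

$$[\![W]\!]=\max\big\{\sqrt\theta\,\|W\|_\diamond,\ \max_i\|w_i\|_\diamond\big\}.$$

Let $\Phi$ project the $i$th column of a matrix onto $d_i^\perp$, for each $i$. Condition (ii) then reads $\Phi(YA^T)=0$. We have $[\![D]\!]=1$ and $[\![W\operatorname{diag}(\xi)]\!]\le\|\xi\|_\infty[\![W]\!]$. It follows that $[\![\Phi W]\!]\le2[\![W]\!]$.

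**Lemma 2.** *Let $a$ be regular, and fix $W$ with $[\![W]\!]\le1$.*

*(a) It is likely that $\|\Gamma-I\|\lesssim\varepsilon$ and $\|a\|^2\lesssim\sigma$, and that $y^0$ and $y^W$ have Euclidean norm $\lesssim\sqrt{\sigma/\pi}$ and entries $\lesssim\rho/\pi$. For each fixed flat $u$, it is likely that*

$$|u^T(y^0-Dz)|\lesssim\varepsilon,\qquad|u^Ty^W|\lesssim1.$$

*(b) For every unit $u$, both $\mathbb E(u^Ty^0)^2$ and $\mathbb E(u^Ty^W)^2$ are $\lesssim1$. If also $u\perp d_i$, then*

$$\mathbb E\,\mathbf 1_{i\in S}(u^Ty^0)^2\lesssim\varepsilon^2\theta,\qquad\mathbb E\,\mathbf 1_{i\in S}(u^Ty^W)^2\lesssim\theta.$$

*(c) We have $[\![\Phi\,\mathbb Ey^0a^T]\!]\lesssim\varepsilon\theta$. If $\Phi W=W$, then $[\![\Phi\,\mathbb Ey^Wa^T-\theta W]\!]\le\theta/5$.*

*Proof.* We expose the magnitudes first, then $\Pi$, and finally the signs.

For any fixed $V$, the semidefinite form of Freedman's inequality makes $\|V_S\|\lesssim\sqrt\theta\|V\|+\|V\|_{\rm col}$ likely. Apply this to $W$, to the rows of $W$ and $D$, and to a row of ones. Apply (8) to $H=D^TD-I$, after enlarging $S$ to density $8\theta$. Here $\|H\|_{\rm col}\le\|D\|$ and $\|H\|\le\|D\|^2$. It is thus likely that

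$$\|W_S\|_\diamond\lesssim1,\qquad\|D_S\|_{\rm row}\lesssim\varepsilon\rho,\qquad|S|\lesssim\sigma,\qquad\|D_S^TD_S-I\|\lesssim\varepsilon.\tag{9}$$

For fixed $V$ and fixed flat $u$, it is likely over $\Pi$ that

$$\|\Pi^{1/2}V\|\lesssim\|V\|_\diamond,\qquad\|V^T(\Pi-I)u\|\lesssim\|V\|_{\rm row}/\rho.\tag{10}$$

Indeed, $V^T\Pi V$ has mean $V^TV$ and semidefinite summands of norm at most $\|V\|_{\rm row}^2/\pi$. The second sum has increments at most $2\|V\|_{\rm row}/\rho$ and variance at most $\|V\|_{\rm row}^2/\pi$, and $\rho^2\le\pi$. This variance bound also shows that the second estimate holds in root mean square for every unit $u$, flat or not.

Given (9), the sum $D_S^T(\Pi-I)D_S$ has increments and variance $\lesssim\varepsilon^2$. Hence $\|\Gamma-I\|\lesssim\varepsilon$ is likely.

*Part (a).* We have $\|y^0\|^2=z_S^T\Gamma^{-1}z_S/\pi$. Also, $Q=\Pi^{1/2}P\,\Pi^{1/2}$ for an orthogonal projection $P$. The Euclidean bounds now follow from (9) and (10). Next,

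$$u^Ty^0=\langle\Gamma^{-1}D_S^T\Pi u,\ z_S\rangle,\qquad u^Ty^W=\langle W_S^TQu,\ a_S\rangle.\tag{11}$$

On the likely events above, $\|W_S^T\Pi D_S\Gamma^{-1}\|\lesssim1$, and so

$$\|W_S^TQu\|\lesssim\|W_S^T\Pi u\|+\|D_S^T\Pi u\|.$$

For flat $u$, (10) shows that the first coefficient vector in (11) is within distance $\lesssim\varepsilon$ of $D_S^Tu$, and that both have norm $\lesssim1$. Concentration over the signs gives the bounds involving $u$. Taking $u=\nu e_l$ bounds the entries, because $1/\nu=\rho/\pi$.

*Part (b).* Condition on magnitudes satisfying (9). Average the squares of (11) over the signs and use the mean square form of (10). The results are $\lesssim\|D_S^Tu\|^2+\varepsilon^2$ and $\lesssim1$, respectively. The mean of $\|D_S^Tu\|^2$ is at most $8\theta\|D\|^2\le8\varepsilon^2$. If $u\perp d_i$, this variable is independent of the event $i\in S$. All four estimates follow.

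*Part (c).* Suppose that $\xi\in\mathbb R^S$ likely satisfies $\|\xi\|\lesssim\zeta$, where $\zeta$ depends only on the magnitudes. Then

$$\|\mathbb E\,\Pi D_S\xi\|_\diamond\lesssim\mathbb E\zeta.\tag{12}$$

This holds because, given (9), we have $\mathbb E_\Pi\|D_S^T\Pi u\|\lesssim1$ for unit $u$, and $\mathbb E_\Pi\|D_S^T\Pi e_l\|=\|D_S^Te_l\|\lesssim\rho$.

The matrix $\mathbb E\,\Pi Dza^T=D\operatorname{diag}(\mathbb Ez_ia_i)$ is annihilated by $\Phi$. After averaging over the signs, $\mathbb E(y^0-\Pi Dz)a^Tv$ has the form in (12), with

$$\xi=(\Gamma^{-1}-I)(z_ia_iv_i)_{i\in S},\qquad\zeta=\varepsilon\|v_S\|.$$

Now $\mathbb E\|v_S\|\lesssim\sqrt\theta$ for unit $v$, and $\mathbb E\|v_S\|\lesssim\theta$ for $v=e_i$. These two cases give the two terms of $[\![\cdot]\!]$ and prove the first assertion.

For the second, $\mathbb E\,\Pi Waa^T=W\operatorname{diag}(\mathbb Ea_i^2)$ is fixed by $\Phi$ and lies within $\theta/10$ of $\theta W$. The remainder, applied to $v$, has the form in (12), with

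$$\xi=-\Gamma^{-1}D_S^T\Pi Wx,\qquad x=(a_i^2v_i)_i.$$

By (9), $\|Wx\|_\diamond\lesssim\|v_S\|$. Every vector of $\diamond$-norm one is flat, so (10) allows

$$\zeta=\|D_S^TWx\|+\varepsilon\|v_S\|.$$

Since $D^TW$ has zero diagonal, $(D^TWx)_l$ is independent of the event $l\in S$. For unit $v$, this gives

$$\mathbb E\|D_S^TWx\|^2\le8\theta\|D\|^2\,\mathbb E\|Wx\|^2\lesssim\varepsilon^2\theta.$$

For $v=e_i$, independence gives $\mathbb E\|D_S^TWx\|=\mathbb Ea_i^2\cdot\mathbb E\|D_S^Tw_i\|\lesssim\varepsilon\theta$. The remainder therefore has $[\![\cdot]\!]$-norm $\lesssim\varepsilon\theta$. For large $C_0$, its image under $\Phi$ has norm at most $\theta/10$. ∎

**Lemma 3.** *Let $j$ run over a block of consecutively revealed columns. Let $W$, with $[\![W]\!]\le1$, be determined before the block begins. For $v_j=y_j^0$, and also for $v_j=y_j^W$, it is likely that*

$$\Big[\!\Big[\sum_j\big(v_ja_j^T-\mathbb E_{j-1}v_ja_j^T\big)\Big]\!\Big]\lesssim\varepsilon n\theta.$$

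*Proof.* Truncate each summand to the likely event of Lemma 2(a). A given row of $v_ja_j^T$ is nonzero with probability at most $\pi$, a given column with probability at most $8\theta$, and a given entry with probability at most $8\pi\theta$. Using Lemma 2(b) for the spectral norm, we obtain the following bounds up to $\lesssim$.

| Part of the norm | Weight | Weighted increment | Weighted variance per step |
|---|---|---|---|
| Spectral norm | $\sqrt\theta$ | $\sigma\sqrt{\theta/\pi}$ | $\theta(\sigma+\theta\sigma/\pi)$ |
| One row | $\sqrt\theta/\rho$ | $\sqrt{\theta\sigma}/\pi$ | $\theta\sigma/\pi$ |
| One column | $1$ | $\sqrt{\sigma/\pi}$ | $\theta\sigma/\pi$ |
| One entry | $1/\rho$ | $1/\pi$ | $\theta/\pi$ |

Freedman's inequality and a union bound give $\sqrt{n\theta\sigma/\pi}+\sigma/\pi$, which is $\lesssim\varepsilon n\theta$ by (7). ∎

#### 4) Construction of the certificate

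The vectors $y_j^0$ do not satisfy (ii). We cancel the error made on one set of signals by using a different set.

Split the columns into three nearly equal parts $I_1,I_2,I_3$. For each of the pairs $(I,I')=(I_1,I_2),(I_2,I_3),(I_3,I_1)$, consider the process that reveals $I$ and then $I'$. By Lemmas 2 and 3, it is likely that

$$R_0:=\Phi\sum_{j\in I}y_j^0a_j^T\quad\text{satisfies}\quad[\![R_0]\!]\lesssim\varepsilon n\theta.$$

Divide $I'$ into $\ell=\lceil C_1L\rceil$ nearly equal batches, of sizes $n_1,\dots,n_\ell$. For $j$ in batch $r$, set

$$W_r=-\frac{R_{r-1}}{n_r\theta},\qquad y_j=y_j^0+y_j^{W_r},\qquad R_r=R_{r-1}+\Phi\sum_{j\in\text{batch }r}y_j^{W_r}a_j^T.$$

The matrix $W_r$ is determined before its batch begins, and $n/n_r\lesssim1$. By Lemmas 2(c) and 3, it is likely that for all $r$,

$$[\![R_r]\!]\le\tfrac12[\![R_{r-1}]\!],\qquad[\![W_r]\!]\lesssim\varepsilon.\tag{13}$$

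We stop the process if one of these bounds fails. The three passes define every column of a matrix $Y$, and $\Phi(YA^T)$ is the sum of the three final residuals. Its Frobenius norm is below any prescribed power of $1/(mn)$ if the absolute constant $C_1$ is large enough.

To remove this last error, let $\mathcal V$ be the space of matrices $\Delta$ that vanish at the unobserved entries and satisfy $D_{S_j}^T\Delta_j=0$ for all $j$. Run the same iteration with $R_0$ equal to each member of a fixed orthonormal basis of the range of $\Phi$. The resulting corrections define a linear map $\mathcal R$ from that range into $\mathcal V$. By the contraction in (13), it is likely that

$$\|R+\Phi(\mathcal R(R)A^T)\|_F\le\tfrac12\|R\|_F\qquad\text{for all }R\text{ in the range of }\Phi,$$

and that $\|\mathcal R\|\le(mn)^C$ with $C$ independent of $C_1$.

By a Neumann series, the map $\Delta\mapsto\Phi(\Delta A^T)$ on $\mathcal V$ has a right inverse of norm at most $2(mn)^C$. For large $C_1$, there is thus a $\Delta\in\mathcal V$ with $\|\Delta\|_F\le1/n$ such that $Y+\Delta$ satisfies (ii) exactly.

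#### 5) Verification of the remaining conditions

We estimate $Y$ first, treating each of the three parts in the pass where it plays the role of $I'$.

*Condition (i).* Lemma 2(a) gives the rank assumption and the equalities in (i). Since $d_i$ is flat, Lemma 2(a) and (13) make $|d_i^T(y_j-Dz_j)|\lesssim\varepsilon$ likely. The sum $\sum_{l\ne i}(d_i^Td_l)z_{lj}$ has increments and variance $\lesssim\varepsilon^2$. Hence $|d_i^Ty_j|\lesssim\varepsilon$ for $j\notin J_i$.

*Condition (iii).* Consider the matrices $\mathbf 1_{j\in J_i}\,y_jy_j^T$, compressed to $d_i^\perp$. After truncation, they have norm $\lesssim\sigma/\pi$ and conditional means of norm $\lesssim\varepsilon^2\theta$. By Freedman's inequality and (7), it is likely that

$$\sum_{j\in J_i}(w^Ty_j)^2\lesssim\varepsilon^2n\theta\|w\|^2\qquad\text{for all }i\text{ and all }w\perp d_i.\tag{14}$$

*Condition (iv), for a fixed vector.* Fix $w\in\mathcal U$. Let $h$ retain the entries of $D^Tw$ whose magnitude exceeds $2\varepsilon$. Geršgorin's theorem gives

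$$\|h\|^2\le(1+\mu_0\|h\|_0)\|w\|^2\le\|w\|^2+\tfrac14\|h\|^2,$$

so $\|h\|^2\le2\|w\|^2$. The sum $(D^Tw-h)^Tz_j$ has increments $\lesssim\varepsilon$ and variance $\lesssim\varepsilon^2$. By Lemma 2(a), it is therefore likely, conditionally on the past, that $|w^Ty_j-h^Tz_j|\le0.01$.

The largest term of $h^Tz_j$ has magnitude at most $1.1/\sqrt2<0.78$. Put $q_l=(h_lz_{lj})^2$. Over the signs, the sum of the other terms has fourth moment at most

$$3\Big(\sum_lq_l-\max_lq_l\Big)^2\le3\sum_{l\ne l'}q_lq_{l'}.$$

By independence, the right side has mean $\lesssim\theta^2\|w\|^4$. For all $x>0$, we conclude that

$$\mathbb P_{j-1}\big(|w^Ty_j|>0.8+x\big)\lesssim\theta^2\|w\|^4x^{-4}+(mn)^{-K}.\tag{15}$$

*Condition (iv), uniformly.* Replace $y_j$ by zero if its norm exceeds the likely bound $B\lesssim\sqrt{\sigma/\pi}$. Fix a level $x=2^r/100\le B$, where $r\ge0$ is an integer. Let $\xi\sim\mathcal N(0,\eta^2I)$ with $\eta=x/(CB\sqrt L)$. For any fixed $y$ of norm at most $B$, the event $|\xi^Ty|\le x$ is likely.

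For $v\in\mathbb R^m$, let $T(v)$ count the $j\in I'$ with $|v^Ty_j|>0.8+2x$. Let $\bar T(v)$ be the sum of the corresponding conditional probabilities. Since $1+(e-1)p\le e^{2p}$, we have $\mathbb Ee^{T(v)-2\bar T(v)}\le1$ for each $v$. By Markov's inequality, the data likely satisfy

$$\mathbb E_\xi\,e^{T(\xi)-2\bar T(\xi)}\le e^{CL}.$$

The relative entropy of $w+\xi$ with respect to $\xi$ is $\|w\|^2/(2\eta^2)$. On this event, the variational inequality for relative entropy gives, simultaneously for all $w$,

$$\mathbb E_\xi T(w+\xi)\le2\,\mathbb E_\xi\bar T(w+\xi)+\frac{\|w\|^2}{2\eta^2}+CL.$$

Each $j$ with $|w^Ty_j|>0.8+3x$ contributes at least $1/2$ to the left side. For $w\in\mathcal U$, the first term on the right is controlled by (15). Thus

$$\#\{j\in I':|w^Ty_j|>0.8+3x\}\lesssim\frac{n\theta^2\|w\|^4}{x^4}+\frac{B^2\|w\|^2}{x^2}+1.$$

The count is zero unless $x\le B\|w\|$, so the last term can be dropped. Multiply by $36x^2$ and sum over the $O(L)$ levels and the three parts. Using (7), we obtain

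$$\sum_j(|w^Ty_j|-0.83)_+^2\lesssim(n\theta^2+\sigma/\pi)\|w\|^2\lesssim\varepsilon^2n\theta\|w\|^2\qquad\text{for all }w\in\mathcal U.\tag{16}$$

Adding $\Delta$ changes the vector $Y^Tw$ by at most $\|w\|/n$ in Euclidean norm, and it preserves the equalities in (i). For large $C_0$, the off-support bound, (14) and (16) therefore give (i), (iii) and (iv) for $Y+\Delta$. We have used polynomially many likely events, none of which involves $D_1$. Lemma 1 completes the proof of Theorem 1. ∎

### C. Completion with an Unknown Dictionary

Since Theorem 1 holds for all $D_1$ at once, the dictionary need not be supplied. Following [6], [7], define for $\nu\ge m^{-1/2}$ the norm

$$\|X'\|_{\tau,\nu}=\min\Big\{\sum_l(\|c_l\|_1+\tau\|c_l\|):\ X'=\sum_lu_lc_l^T,\ \ \|u_l\|=1,\ \ \|u_l\|_\infty\le\nu\Big\}.$$

The minimum is over finite sums of any length. It is attained, by compactness and Carathéodory's theorem.

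**Corollary 1.** *Assume the hypotheses of Theorem 1, with $g=1$ and $\nu\ge\|D_0\|_{\max}$, and put $\tau=t\sqrt{n\theta}$. With probability at least $1-(mn)^{-10}$, the matrix $X$ is the unique completion of its observed entries with least $\|\cdot\|_{\tau,\nu}$. Every optimal decomposition of $X$ uses exactly the atoms of $D_0$, up to signs and repetitions.*

*Proof.* Take an optimal decomposition of an optimal completion. Merge the terms whose atom equals $\pm d_i$, for each $i$. This does not increase the cost. The other atoms form a matrix $D_1$ with $\chi<1$. Since $\omega=0$, Theorem 1 shows that their coefficients vanish and that the merged rows are those of $A$. ∎

For the random sign dictionaries of (6), take $\nu=\sqrt{\sigma/m}$. It then suffices that

$$\pi mn\ge C\varepsilon^{-2}(n\sigma+mN).$$

Here $n\sigma+mN$ is the order of the number of nonzero entries in the two factors. The matrix $X$ may have full rank.

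## IV. Lower Bounds

The next theorem shows that the counts (1) are needed for a guarantee of this kind. Its inactive dictionaries have $\chi\le1/4$, so they satisfy (5) for every $\omega\le3$.

**Theorem 2.** *In the model of Section II-B, let $m\ge200\log(4N)$ and $2/\sqrt m\le\nu\le1$. Put $\kappa=\sqrt m\,\|D_0\|_{\max}$. There is an absolute constant $C_2$ such that, in each case below, the following holds with probability at least $0.9$. For some $D_1$ with $\|D_1\|_{\max}\le\nu$ and $\chi\le1/4$, a feasible code using only inactive groups costs strictly less than the true code.*

*(a) For all nonzero pairs $\lambda_1,\lambda_2\ge0$ at once, if $N\ge m$ and*

$$\pi m\le\frac{ks+\nu\sqrt{m\,ks}}{C_2M^2}.$$

*(b) For all such pairs at once, if $ks\ge C_2M^2\kappa^2L^3$ and $n\pi\le N/(C_2\kappa^2L^3)$.*

*(c) For the Lasso, if $ks\ge C_2M^2\kappa^2L^3$.*

*(d) For C-GLasso, if $\pi m\le N/C_2$.*

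Part (a) also applies to Corollary 1. If the norm places no bound on the entries of the atoms, it needs order $\sqrt{m\sigma}$ observations per column when $M$ is constant and $N\ge m$.

*Proof.* We first convert matrix decompositions into codes. By Hoeffding's inequality, some $v_0\in\{\pm m^{-1/2}\}^m$ has $\|D_0^Tv_0\|_\infty\le0.1$. For $w\ne0$, put $\phi(w)=\max\{\|w\|,\|w\|_\infty/\nu\}$.

The line $w/(10\phi(w))+\mathbb Rv_0$ meets the unit sphere at two parameters of opposite signs, each of magnitude at most $1.1$. Both points have entries at most $0.65\nu$, and correlation at most $0.21$ with every active atom. So $w/(10\phi(w))$ is a convex combination of two admissible atoms. We make each such atom a group by repeating it $g$ times, and we divide its coefficients equally among the copies.

Let $\widetilde X$ be $X$ with its unobserved entries set to zero. A decomposition $\widetilde X=\sum_lw_lc_l^T$ now gives a feasible code whose two penalties are at most $10\Sigma_1$ and $10\Sigma_2/\sqrt g$, where

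$$\Sigma_p=\sum_l\phi(w_l)\|c_l\|_p.$$

By (3), the two penalties of the true code are at least $n\sigma/(2M)$ and $\sqrt{nN\sigma/(2g)}$. Each penalty is therefore strictly improved if the corresponding ratio

$$r_1=\frac{M\Sigma_1}{n\sigma},\qquad r_2=\frac{\Sigma_2}{\sqrt{nN\sigma}}$$

is below $1/20$. We use three decompositions. Since $\mathbb E\|X\|_F^2\le2n\sigma$, Markov's inequality gives, with probability at least $0.95$,

$$\|\widetilde X\|_F\le C\sqrt{\pi n\sigma},\qquad\|\widetilde X\|_1\le C\pi n\sqrt{m\sigma}.$$

*Sign vectors.* The matrix $\widetilde X$ is the average of $m\,v(v^T\widetilde X)$ over $v\in\{\pm m^{-1/2}\}^m$. Here $\phi(v)=1$, $\Sigma_2\le\sqrt m\|\widetilde X\|_F$ and $\Sigma_1\le\sqrt n\,\Sigma_2$. Hence

$$r_1\le CM\sqrt{\pi m/\sigma},\qquad r_2\le C\sqrt{\pi m/N}.$$

This proves (d). Since $N\ge\sigma$, it also proves (a) when $\nu\le\sqrt{\sigma/m}$.

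*Coordinate vectors.* Write $\widetilde X=\sum_le_l\widetilde x^{\,l}$. Since $\phi(e_l)=1/\nu$,

$$r_1\le\frac{CM\pi}{\nu}\sqrt{\frac m\sigma},\qquad r_2\le\frac C\nu\sqrt{\frac{\pi m}N}.$$

If $\nu>\sqrt{\sigma/m}$, the hypothesis of (a) gives $\pi\le2\nu\sqrt{\sigma/m}/(C_2M^2)\le2\nu^2/C_2$. As $N\ge m$, both ratios are small. This completes (a).

*Signed sums of signals.* Partition the columns into at most $n\pi+1$ blocks, each of size at most $\lceil1/\pi\rceil$. For a block $E$, the matrix $\widetilde X_E$ is the average of $(\widetilde X_E\,\xi)\xi^T$ over $\xi\in\{\pm1\}^E$.

Each entry of $X$ is a sum of independent symmetric terms bounded by $M\kappa/\sqrt m$, with total variance at most $2\kappa^2\sigma/m$. In cases (b) and (c), $\sigma\ge M^2L$. By Bernstein's inequality, with probability at least $0.9$, all entries of $X$ have magnitude at most $C\kappa\sqrt{\sigma L/m}$, and every row has at most $CL$ observed entries in each block. Then, for every $E$ and $\xi$,

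$$\phi(\widetilde X_E\,\xi)\le\sqrt m\,\|\widetilde X_E\,\xi\|_\infty\le C\kappa L^{3/2}\sqrt\sigma.$$

Since $\sum_E|E|=n$ and $\sum_E\sqrt{|E|}\le\sqrt{n(n\pi+1)}$, we obtain

$$r_1\le\frac{CM\kappa L^{3/2}}{\sqrt\sigma},\qquad r_2\le C\kappa L^{3/2}\sqrt{\frac{n\pi+1}N}.$$

The first bound proves (c). Together with $N\ge\sigma$, the two bounds prove (b). ∎

Finally, we show that the imbalance $\omega$ cannot be removed from (5). For $\omega>0$, Theorem 1 allows $\chi\le1/(1+\omega)$. When $\nu=1$ and $t$ is constant, this distance from one has the right order.

**Proposition 1.** *Assume (3), with $g\ge2$, $m\ge3$, $\mu_0\le1/2$ and $\omega>0$. Let $\lambda_2/\lambda_1=t\sqrt{ns}$ with $0<t\le1/15$. There is a single inactive group with $\chi=1/(1+t\omega/5)$ for which the true code does not minimize (2).*

*Proof.* Let row $i$ attain $\omega$. Choose unit vectors $v_1,\dots,v_g\perp d_i$ that sum to zero, and take the atoms $\chi d_i+\sqrt{1-\chi^2}\,v_l$. Since $\chi\ge0.96$, their correlations with the other active atoms are below $\chi$.

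Replace row $i$ by $(1-\eta)a^i$, and give each new atom the row $\eta a^i/(g\chi)$. This preserves $X$. With $\lambda_1=1$, the right derivative of the cost at $\eta=0$ is

$$(\chi^{-1}-1)\|a^i\|_1+t\sqrt{n\theta}\,\|a^i\|\big(\chi^{-1}-\sqrt{1+\omega}\big).$$

We have $\|a^i\|_1\le\sqrt{2n\theta}\|a^i\|$, and $\sqrt{1+\omega}\ge1+\omega/3$ on $[0,3]$. The derivative is therefore at most

$$t\omega\sqrt{n\theta}\,\|a^i\|\Big(\frac{\sqrt2+t}5-\frac13\Big)<0.\qquad∎$$

## V. Discussion

For random sparse codes over an incoherent, well-spread active dictionary, collaboration removes nearly all of the incoherence that [1] requires between active and inactive groups. What remains is a gap governed by the energy imbalance inside the groups. Missing data introduce a different obstacle, which is the concentration of the inactive atoms on few coordinates. Theorems 1 and 2 determine its cost up to logarithmic factors.

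We have not optimized the exponent $C_0$, and the guarantee does not reach the small dimensions of the experiments in [1]. Noise and coherent active atoms are not treated. Program (2) is a finite convex problem once the dictionary is given, but Corollary 1 optimizes over a continuum of atoms. We do not know whether a polynomial-time method can complete these matrices from as few entries.
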